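# TIGHT DIMENSION DEPENDENCE OF ZEROTH-ORDER HYPERGRADIENT ESTIMATION AT FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning hyperparameters by implicit differentiation requires the vector $JH^{-1}b$, which describes how the validation loss responds through the trained model. When only loss values are available, existing guarantees for this task are at least linear in the model dimension. We determine the true dependence. Consider $p$ upper-level and $q\ge p$ lower-level variables, fixed query states, and smooth stochastic losses whose samples can be reused at four points. Fix the condition number $\kappa$ and the derivative moment bounds, and let $E_t$ be the best uniform error of a degree-$t$ polynomial approximation to $1/\lambda$ on $[1/\kappa,1]$. For a fixed mean-square accuracy $E_t^2<\epsilon<E_{t-1}^2$ with $t\ge1$, the optimal number of evaluations is

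$$\Theta\big(p^{1/(t+1)}q^{t/(t+1)}\big).$$

If the lower-level query points are chosen without looking at the responses, it is $\Theta(p^{1/s}q^{2-1/s})$, where $s=\lceil t/2\rceil$. Both lower bounds hold for randomized algorithms with exact function values and free communication. The adaptive bound is also the complexity of finding a stationary point when the upper objective is linear, and the lower objective quadratic with constant Hessian, in the model variable.

## 1 INTRODUCTION

Suppose several organizations share a model with a million parameters and want to know whether to increase its regularization strength. The answer is one number, the derivative of the validation loss through the training problem. If their systems return only loss values, a single gradient of the model costs on the order of a million evaluations. It is not obvious that this one derivative should cost as much.

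The DZBO method (Anonymous, 2027) estimates such derivatives over a network. At fixed local states it solves a linear system in the aggregate lower-level Hessian $H$, using one of two kinds of finite-difference stencil. Its matrix and vector modes probe $H$ in random directions chosen in advance. Its direct mode aims one direction along the current auxiliary vector. The analysis treats the dimensions as constants. Appendix B.2 of that paper bounds the moments of the two stencils, but leaves open whether their difference affects the complexity of the task.

There are two obstacles to settling this. First, the auxiliary vector $H^{-1}b$ cannot be estimated with $o(q)$ evaluations, so a faster method must get the hypergradient right while this vector is wrong. Second, an exact function value is a real number at an adaptively chosen point. A lower bound cannot rely on oracle noise or on counting bits.

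We therefore ask: *How many function values does a hypergradient require, and how much is lost by choosing the stencils in advance?*

### 1.1 Main Contributions

Our results assume $p\le q$ and hold the condition number, moment bounds, and accuracy fixed. They cover every nontrivial accuracy outside an explicit geometric sequence of thresholds, except that the oblivious result starts below the first threshold.

- **The adaptive complexity.** We prove that $\Theta(p^{1/(t+1)}q^{t/(t+1)})$ evaluations are necessary and sufficient at fixed states. For fixed $p$ this is sublinear in $q$. The exponent jumps exactly at the Chebyshev approximation errors of $1/\lambda$.
- **The oblivious complexity.** Stencils chosen in advance require $\Theta(p^{1/s}q^{2-1/s})$ evaluations. For odd $t$ this is the square of the adaptive complexity. No step size, averaging rule, or post-processing lets DZBO's matrix and vector stencils beat it.
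- **A tight optimization bound.** For linear–quadratic bilevel problems, with a possibly nonconvex outer objective, the adaptive order is also the total cost of reaching stationarity.

## 2 RELATED WORK

**Zeroth-order bilevel optimization.** Aghasi et al. (2025) and Rando & Vaiter (2026) obtain $O((p+q)\epsilon^{-2})$ evaluations for general smooth problems. Their bounds with explicit Hessian stencils are cubic in the dimension. The single-level lower bound of Xia & Yuan (2026) explains a factor $p$ but does not concern $q$. Gu et al. (2026) and Pan & Yang (2026) prove bilevel lower bounds in accuracy and conditioning for gradient oracles. I know of no earlier tight bound in $q$ for estimating a hypergradient from values.

**Sublinear estimation.** The closest precursor of our upper bounds is Kong & Valiant (2018). They combine polynomial approximation with moment estimates to estimate explained variance from $d^{1-1/\log(1/\epsilon)}$ regression samples in dimension $d$, and give lower bounds of that form. Their observations are passive random samples. Our lower bounds must handle exact, chosen queries, and they locate each change of exponent.

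**Matrix queries.** Values of quadratics are vector–matrix–vector queries (Rashtchian et al., 2020). In that model, Needell et al. (2022) prove quadratic adaptivity gaps for testing positive semidefiniteness. Montanaro & Shao (2024) turn dual polynomials into block tridiagonal hard instances for entry queries to sparse matrices; Lemmas A.3 and A.4 adapt their idea. Exponents $1-1/k$ also occur for Forrelation (Bansal & Sinha, 2021), and products of independent sketches occur in Li et al. (2014). Our main new ingredient is Lemma A.6, which bounds the information passing through a chain of partly observed Gaussian matrices. It yields both lower bounds.

Table 1: Optimal number of evaluations for $p=1$ and $\kappa=9$.

| Accuracy $\epsilon$ | $(4,16)$ | $(1,4)$ | $(\frac14,1)$ | $(\frac1{16},\frac14)$ | $(\frac1{64},\frac1{16})$ |
|---|---|---|---|---|---|
| Adaptive | $q^{1/2}$ | $q^{2/3}$ | $q^{3/4}$ | $q^{4/5}$ | $q^{5/6}$ |
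| Oblivious | $q$ | $q$ | $q^{3/2}$ | $q^{3/2}$ | $q^{5/3}$ |

## 3 PROBLEM FORMULATION AND PRELIMINARIES

**Sensitivity problem.** There are $n$ agents on a connected graph of diameter $D$. Agent $i$ has objectives $f_i=\mathbb EF_i$ and $g_i=\mathbb EG_i$ on $\mathbb R^p\times\mathbb R^q$, with $1\le p\le q$, and a fixed state $\theta_i=(x_i,y_i)$. Define

$$H=\frac1n\sum_i\nabla^2_{yy}g_i(\theta_i),\qquad J=\frac1n\sum_i\nabla^2_{xy}g_i(\theta_i),\qquad b=\frac1n\sum_i\nabla_yf_i(\theta_i).$$

The target is $c^*=JH^{-1}b$. Let $y^*(x)$ minimize $\sum_i g_i(x,\cdot)$ and let $\Phi(x)=n^{-1}\sum_if_i(x,y^*(x))$. When every state equals $(x,y^*(x))$, we have $\nabla\Phi(x)=n^{-1}\sum_i\nabla_xf_i(\theta_i)-c^*$. Unmarked norms are Euclidean or spectral.

**Assumption 3.1 (Scale).** $\kappa^{-1}I\preceq H\preceq I$, $\|J\|\le1$, and $\|b\|\le1$.

**Assumption 3.2 (Oracle).** The sample functions are almost surely $C^2$. At every point, $\nabla F_i$, $\nabla^2_{yy}G_i$, and $\nabla^2_{xy}G_i$ are unbiased for the corresponding derivatives of $f_i$ and $g_i$, and their norms have second moments at most $M^2$. These mean derivatives are $L$-Lipschitz. Fresh samples are independent of the past and of the query points, and each may be evaluated at four points.

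After rescaling, both assumptions follow from those of Anonymous (2027). We fix $\kappa>1$ and $M,L\ge C_0\kappa$. Here $C_0\ge1$ is an absolute constant large enough to admit the instances of Appendix A.3.

**Cost.** Let $Q_{\rm ad}(\epsilon)$ be the smallest network-wide evaluation budget with which a randomized algorithm achieves $\mathbb E\|\hat c-c^*\|^2\le\epsilon$ on every instance. An algorithm is *oblivious* if its query points for the $G_i$ are chosen independently of all responses. Let $Q_{\rm ob}(\epsilon)$ be the corresponding budget. At fixed states, DZBO's matrix and vector modes are oblivious.

**Polynomial approximation.** Let $P_t(\lambda)=\sum_{j=0}^t\pi_j\lambda^j$ be the best uniform approximation of degree $t$ to $1/\lambda$ on $[1/\kappa,1]$. By Chebyshev's classical formula (Meinardus, 1967), its error is

$$E_t=\frac{\kappa-1}{2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^t.$$

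Put $E_{-1}=\kappa$, the error of outputting zero.

## 4 ZEROTH-ORDER SENSITIVITY ESTIMATORS

### 4.1 Stencils

A stencil draws a uniform agent $i$, a fresh sample, and a standard Gaussian vector $u$, and returns $\psi(u)u$. Write $(x,y)=\theta_i$ and $e=v/\|v\|$. With sums over $\alpha,\beta\in\{\pm1\}$, the scalars for the four targets are

$$\begin{aligned}
b:&\quad \psi=\tfrac1{2\mu}\textstyle\sum\alpha\,F_i(x,y+\alpha\mu u),\\
Hv:&\quad \psi=\tfrac{\|v\|}{4\mu^2}\textstyle\sum\alpha\beta\,G_i(x,y+\alpha\mu u+\beta\mu e),\\
J^\top v:&\quad \psi=\tfrac{\|v\|}{4\mu^2}\textstyle\sum\alpha\beta\,G_i(x+\beta\mu e,y+\alpha\mu u),\\
Jv:&\quad \psi=\tfrac{\|v\|}{4\mu^2}\textstyle\sum\alpha\beta\,G_i(x+\alpha\mu u,y+\mu\zeta+\beta\mu e).
\end{aligned}$$

The output is zero if $v=0$. The independent vector $\zeta\in\mathbb R^q$ has density proportional to $\exp(-\|\zeta\|)$. It prevents the noise from adapting to the direction $e$. Apart from $\zeta$, the $Hv$ and $Jv$ stencils are DZBO's direct products.

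Write $[\cdot]_{k'}$ for the mean of $k'$ independent stencils, as in $[Hv]_{k'}$. Both algorithms have a batch parameter $k\ge p$ and use the radius $\mu=1/(3Lkq^2)$.

### 4.2 The Complete Algorithms

> **Algorithm 1 (adaptive).**
> 1. Set $v_0=[b]_k$, and $v_j=[Hv_{j-1}]_k$ for $j=1,\dots,t$.
> 2. Set $v=\sum_{j=0}^t\pi_jv_j$ and output $[Jv]_k$.

For $k\ll q$, each multiplication inflates the squared error by roughly $q/k$. The error is spread over all $q$ directions, however, and $J$ reads only $p$ of them.

Stencils are assigned to agents by a shared seed. Each of the $t+2$ batches is summed and broadcast along a breadth-first spanning tree. Algorithm 1 thus uses $(4t+6)k$ evaluations and at most $2D(t+2)$ rounds.

> **Algorithm 2 (oblivious, $s=\lceil t/2\rceil$).** All vectors $w_l\sim N(0,I_q)$ are drawn afresh for each matrix.
> 1. Set $v_0=[b]_{kq}$ and $\hat H=k^{-1}\sum_{l=1}^k[Hw_l]_q\,w_l^\top$.
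> 2. Form $s$ independent copies $\hat S_1,\dots,\hat S_s$ of $k^{-1}\sum_{l=1}^k[Hw_l]_q\,([Hw_l]_q')^\top$. The prime denotes a second batch with the same $w_l$.
> 3. Estimate row $l$ of $J$ by $[J^\top e_l]_{\lceil kq/p\rceil}$, obtaining $\hat J$.
> 4. Set $v_{2j}=\hat S_jv_{2j-2}$ and $v_{2j+1}=\hat Hv_{2j}$. Output $\hat Jv$, where $v=\sum_{j=0}^t\pi_jv_j$.

Each $\hat S_j$ estimates $H^2$ while paying the factor $q/k$ only once. Algorithm 2 uses $O(skq)$ evaluations.

## 5 COMPLEXITY ANALYSIS

Proofs are in Appendix A. The constants in the two theorems depend only on $\kappa$, $M$, and $\epsilon$.

**Theorem 5.1 (Adaptive complexity).** *Under Assumptions 3.1 and 3.2, let $t\ge0$ and $E_t^2<\epsilon<E_{t-1}^2$. For all $1\le p\le q$ and every connected network,*

$$Q_{\rm ad}(\epsilon)=\Theta\big(p^{1/(t+1)}q^{t/(t+1)}\big).$$

In contrast, estimating $H^{-1}b$ to mean-square error $\epsilon$ requires at least $(1-\epsilon/\kappa^2)q$ evaluations (Appendix A.5). A guarantee on the auxiliary vector, such as Theorem 5.2 of Anonymous (2027), therefore cannot give the optimal dimension dependence for fixed $p$.

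**Theorem 5.2 (Oblivious complexity).** *Under the same conditions, with $t\ge1$ and $s=\lceil t/2\rceil$,*

$$Q_{\rm ob}(\epsilon)=\Theta\big(p^{1/s}q^{2-1/s}\big).$$

Both lower bounds hold with exact values, identical agents, and free communication. The hard instances satisfy all the assumptions of Anonymous (2027).

Call a problem *linear–quadratic* if

$$f_i=a_i(x)+b_i^\top y,\qquad g_i=\tfrac12y^\top H_iy+c_i(x)^\top y+d_i(x).$$

**Corollary 5.3 (End-to-end complexity).** *Consider linear–quadratic problems satisfying Assumptions 3.1 and 3.2 at every common state $(x,0)$. Suppose $\nabla\Phi$ is $L$-Lipschitz and $\Phi(0)-\inf\Phi\le\Delta$, for a fixed $\Delta\ge3\kappa$. For $t\ge0$, $E_t^2<\epsilon<E_{t-1}^2$, and $p\le q$, finding $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$ takes*

$$\Theta\big(p^{1/(t+1)}q^{t/(t+1)}\big)$$

*evaluations. The upper bound uses $O(D)$ rounds. Constants depend only on $\kappa,M,L,\Delta,\epsilon$.*

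## 6 CONCLUSION

At fixed accuracy, the dimension cost of a zeroth-order hypergradient is governed by the polynomial degree needed to invert the Hessian. For fixed $p$, the adaptive exponent of $q$ stays below one, while the oblivious exponent tends to two as the accuracy is refined. The difference between direct products and preselected matrix stencils is thus a property of the information they collect.

## A TECHNICAL LEMMAS AND PROOFS

We first control the stencils and prove the upper bounds. We then construct a random hard instance, bound the information it reveals, and deduce the lower bounds. Constants $C,c>0$ may change between lines and never depend on $p,q,n$, or the query budget.

### A.1 Stencil Moments and Error Propagation

**Lemma A.1 (Stencil moments).** *Fix $v$ and $k'\le kq$. Every stencil has bias at most $\|v\|/(kq)$, where $\|v\|$ is read as $1$ for the target $b$. The error $\varepsilon$ of $[b]_{k'}$, $[Hv]_{k'}$, or $[J^\top v]_{k'}$ satisfies*

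$$\mathbb E\,\varepsilon\varepsilon^\top\preceq 7M^2\|v\|^2I/k'.\tag{1}$$

*There is also a matrix $\Xi\succeq0$, not depending on $v$, with $\|\Xi\|\le M^2$ and $\operatorname{tr}\Xi\le pM^2$, such that*

$$\mathbb E\|[Jv]_k-Jv\|^2\le\frac{18p}{k}\,v^\top\Xi v+\frac{\|v\|^2}{(kq)^2}.\tag{2}$$

*Proof.* We exploit the symmetry of the stencil, following Shamir (2017). Let $V=\mathbb E\|\nabla_u\psi\|^2$. For each sample $\psi$ is odd in $u$, so the Gaussian Poincaré inequality gives $\mathbb E\psi^2\le V$. For a unit vector $w$, put $\nu=w^\top u$. Integration by parts gives

$$\mathbb E\psi^2\nu^2=\mathbb E\psi^2+2\mathbb E[\psi\nu\,\partial_w\psi]\le\mathbb E\psi^2+\tfrac12\mathbb E\psi^2\nu^2+2\mathbb E(\partial_w\psi)^2.$$

Rearranging, first for compactly supported $\psi$ and then by truncation, yields $\mathbb E[\psi^2uu^\top]\preceq6VI$. Integration by parts also gives $\mathbb E[\psi u]=\mathbb E\nabla_u\psi$.

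By the fundamental theorem of calculus, $\nabla_u\psi$ is an average of the sample version of the target over nearby points. For example, the $Jv$ stencil has

$$\nabla_u\psi=\frac14\sum_\alpha\int_{-1}^1\nabla^2_{xy}G_i\big(x+\alpha\mu u,\,y+\mu(\zeta+he)\big)v\,dh.$$

Since $\mathbb E\|\zeta\|=q$, the mean distance of these points from $\theta_i$ is at most $3\mu q$. The bias is therefore at most $3L\mu q\|v\|=\|v\|/(kq)$. Jensen's inequality gives $V\le M^2\|v\|^2$, which proves (1).

For (2), the density of $\zeta+he$ is at most three times that of $\zeta$. Hence $V\le3v^\top\Xi v$, where $\Xi=\mathbb E\,Z^\top Z$ and $Z=\nabla^2_{xy}G_i(x+\mu u,y+\mu\zeta)$. The bounds on $\Xi$ hold because $Z$ has $p$ rows. Finally, $\mathbb E\psi^2\|u\|^2\le6pV$. ∎

**Lemma A.2 (Propagation).** *Fix $z_0\in\mathbb R^q$ and matrices with $\|A_j\|\le1$. For $1\le j\le\ell$, let $z_j=A_jz_{j-1}+\varepsilon_j$, where*

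$$\mathbb E[\varepsilon_j\varepsilon_j^\top\mid z_{j-1}]\preceq Bk^{-1}(1+\|z_{j-1}\|^2)I.$$

*Then $\varepsilon=z_\ell-A_\ell\cdots A_1z_0$ satisfies*

$$\mathbb E\,\varepsilon\varepsilon^\top\preceq C(B,\ell)\,(1+\|z_0\|^2)\,k^{-1}(1+q/k)^{\ell-1}I.$$

*Proof.* The quantities $N_j=1+\mathbb E\|z_j\|^2$ obey $N_j\le2(1+Bq/k)N_{j-1}$. Since $\varepsilon=\sum_jA_\ell\cdots A_{j+1}\varepsilon_j$, every unit vector $w$ satisfies $\mathbb E(w^\top\varepsilon)^2\le\ell Bk^{-1}\sum_{j=1}^\ell N_{j-1}$. ∎

### A.2 Upper Bounds in Theorems 5.1 and 5.2

*Proof strategy.* We separate the polynomial approximation error from the directional error of $v$, and then account for the last product.

Write $v=P_t(H)b+\varepsilon$. We have $\|JP_t(H)b-c^*\|\le E_t$ and $\|P_t(H)b\|\le2\kappa$. If $\mathbb E\,\varepsilon\varepsilon^\top\preceq\delta^2I$, then

$$\mathbb E\|J\varepsilon\|^2\le p\delta^2,\qquad\mathbb E\|v\|^2\le C(1+q\delta^2),\qquad\mathbb E\,v^\top\Xi v\le C(1+p\delta^2).\tag{3}$$

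**Algorithm 1.** Apply Lemma A.2 to each $v_j$, with $z_0=b$, $A_1=I$, and all later factors equal to $H$. By (1), we may take $\delta^2=Ck^{-1}(1+q/k)^t$. Equations (2) and (3), with $k\ge p$, give

$$\big(\mathbb E\|\hat c-c^*\|^2\big)^{1/2}\le E_t+C\sqrt{(p/k)(1+q/k)^t}.\tag{4}$$

Take $k=\lceil C_1p^{1/(t+1)}q^{t/(t+1)}\rceil$ with $C_1\ge1$. The expression under the root is at most $2^{t+1}/C_1$. A sufficiently large $C_1$ makes (4) smaller than $\sqrt\epsilon$.

**Algorithm 2.** For a unit vector $z$, equation (1) gives

$$\mathbb E\big[(z^\top[Hw]_q)^2\mid w\big]\le2(z^\top Hw)^2+14M^2\|w\|^2/q.$$

The right side has $L^2$ norm at most $CM^2$. The two batches in a summand of $\hat S_j$ are independent given $w$. By Cauchy–Schwarz, each summand $Y$ of $\hat S_j$ or $\hat H$ therefore satisfies $\mathbb E(z^\top Yz')^2\le CM^4$ for unit vectors $z,z'$.

The mean of $Y$ is within $3\mathbb E\|w\|^2/(kq)=3/k$ of $H^2$ or $H$, respectively. Multiplication by either estimate thus satisfies the hypothesis of Lemma A.2, with $B=CM^4$.

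Each $v_j$ with $j\le t$ involves at most $s$ such multiplications. Conditioning on $v_0$ and then applying (1) to $v_0$ gives $\delta^2=Ck^{-1}(1+q/k)^{s-1}$. By (1), (3), and $p\le\min(k,q)$,

$$\mathbb E\|(\hat J-J)v\|^2\le\frac{Cp^2}{kq}(1+q\delta^2)\le C(p/k+p\delta^2).$$

Hence (4) holds with exponent $s-1$ under the root. Taking $k=\lceil C_1p^{1/s}q^{1-1/s}\rceil$ gives the claimed $O(kq)$ budget. ∎

### A.3 The Hard Instances

Fix a smooth nondecreasing 1-Lipschitz function $\phi$ with $\phi(h)=h$ on $[0,1]$ and $\phi$ constant on $[2,\infty)$. Let $\chi(x)=\phi(\|x\|)x/\|x\|$, with $\chi(0)=0$. Give every agent the state $(0,0)$ and the noiseless objectives

$$f=a(x)+b^\top y,\qquad g=\tfrac12y^\top Hy+\chi(x)^\top Jy,\qquad a(x)=3\kappa\sqrt{1+\|x\|^2},\tag{5}$$

where $(H,J,b)$ satisfies Assumption 3.1. Assumption 3.2 holds for a suitable $C_0$. Moreover, $\Phi(x)=a(x)-\chi(x)^\top c^*$ is nonnegative and $C_0\kappa$-smooth, with $\Phi(0)=3\kappa$.

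At the minimizer of $\sum_ig(x_i,\cdot)$, each local lower gradient has norm at most $4$, because $\|\chi\|\le2$. So the solution-gradient condition of Anonymous (2027) also holds.

All lower bounds are proved within family (5). Let $t\ge1$.

**Lemma A.3 (An extremal tridiagonal matrix).** *There is a symmetric tridiagonal matrix $T$, indexed by $0,\dots,t$, with spectrum in $[1/\kappa,1]$, such that $\tau:=(T^{-1})_{0t}$ satisfies $|\tau|=E_{t-1}$.*

*Proof.* By the alternation theorem, there are points $\lambda_0<\dots<\lambda_t$ at which $1/\lambda-P_{t-1}(\lambda)$ takes the values $\pm E_{t-1}$ with alternating signs. Choose probabilities $w_i\propto\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. The divided-difference formula gives $\sum_i(-1)^iw_i\lambda_i^l=0$ for $l<t$.

Let $\Lambda=\operatorname{diag}(\lambda_i)$, $u=(\sqrt{w_i})_i$, and $u'=((-1)^i\sqrt{w_i})_i$. Orthonormalize $u,\Lambda u,\dots,\Lambda^tu$, and let $T$ be $\Lambda$ in this basis. Then $T$ is tridiagonal. The first basis vector is $u$. The last is $\pm u'$, since $u'$ is a unit vector orthogonal to the other $t$. Finally,

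$$u^\top\Lambda^{-1}u'=\sum_i(-1)^iw_i\big(1/\lambda_i-P_{t-1}(\lambda_i)\big)=\pm E_{t-1}.\qquad∎$$

For matrices $X_j\in\mathbb R^{m_j\times m_{j-1}}$, let $\mathcal H(X_1,\dots,X_t)$ be the symmetric block tridiagonal matrix with diagonal blocks $T_{jj}I_{m_j}$ and subdiagonal blocks $T_{j,j-1}X_j$.

**Lemma A.4 (Block matrices).** *If all $\|X_j\|\le1$, the spectrum of $\mathcal H$ lies in $[1/\kappa,1]$. If all $X_j^\top X_j=I$, and $b$ equals $X_t\cdots X_1z$ in block $t$ and zero elsewhere, then block $0$ of $\mathcal H^{-1}b$ is $\tau z$.*

*Proof.* With square orthogonal blocks, $\mathcal H$ is orthogonally conjugate to $T\otimes I$. Square contractions are convex combinations of orthogonal matrices, and $\mathcal H$ is affine in its blocks. Rectangular contractions can be padded with zeros, which exhibits $\mathcal H$ as a principal submatrix of the square case. This proves the first claim.

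For the second, place $X_j\cdots X_1z$ in block $j$, for $j=0,\dots,t$. These $t+1$ vectors span an invariant subspace on which $\mathcal H$ acts as $T$. ∎

**The random instance.** Fix $\eta\in(0,1/4]$; constants may now depend on $\eta$. Set $m_j=\lceil4/\eta^2\rceil^jm$, with $m$ maximal subject to $\sum_{j=0}^tm_j\le q$. Put $p_0=\min(p,m)$. For large $q$, we have $m\ge cq$ and $p_0\ge cp$. Draw the following independently:

- $\sigma$ uniform on $\{\pm p_0^{-1/2}\}^{p_0}$;
- a Haar-distributed $R\in\mathbb R^{p_0\times m}$ with orthonormal rows;
- standard Gaussian matrices $\Gamma_j\in\mathbb R^{m_j\times m_{j-1}}$ and vectors $\gamma_j\in\mathbb R^{m_j}$, for $j=1,\dots,t$.

Starting from $z_0=R^\top\sigma$, define

$$\hat z_j=\frac{(1-\eta)\Gamma_jz_{j-1}+\sqrt{1-\eta-(1-\eta)^2\|z_{j-1}\|^2}\;\gamma_j}{\sqrt{m_j}},\tag{6}$$

and let $z_j$ be the projection of $\hat z_j$ onto the unit ball. The added noise makes $\hat z_j\sim N(0,(1-\eta)I/m_j)$ regardless of $z_{j-1}$. In particular, the projection is active with probability at most $e^{-cm}$.

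Set $X_j=\Gamma_j/((1+\eta)\sqrt{m_j})$ and $H=\mathcal H(X_1,\dots,X_t)$. Let $J$ equal $R$ on its first $p_0$ rows and block $0$, and let $b$ equal $z_t$ on block $t$. All other entries of $J$ and $b$ vanish. Extend $H$ by the identity on unused coordinates.

**Lemma A.5 (The target encodes $\sigma$).** *With probability at least $1-Ce^{-cm}$, this instance satisfies Assumption 3.1 and*

$$\|c^*-\tau\sigma\|\le4\kappa^2\eta+4\kappa t\sqrt\eta,$$

*where $\sigma$ is padded with zeros.*

*Proof.* The singular values of $\Gamma_j$ lie within $\sqrt{m_{j-1}}+h$ of $\sqrt{m_j}$ with probability at least $1-2e^{-h^2/2}$ (Davidson & Szarek, 2001). Take $h=\sqrt{m_{j-1}}$ and also use chi-square concentration. With the stated probability, for every $j$:

- the singular values of $\Gamma_j/\sqrt{m_j}$ lie in $[1-\eta,1+\eta]$;
- $1-2\eta\le\|\hat z_j\|^2\le1$;
- $\|\gamma_j\|^2\le2m_j$.

On this event, $X_j$ is a contraction within $2\eta$ of its polar isometry $V_j$. Both $H$ and the matrix $H_0$ built from the $V_j$ have spectrum in $[1/\kappa,1]$, and $\|H-H_0\|\le4\eta$. Hence $\|H^{-1}-H_0^{-1}\|\le4\kappa^2\eta$.

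The quantity under the root in the numerator of (6) is at most $3\eta$. Therefore $\|z_j-V_jz_{j-1}\|\le3\eta+\sqrt{6\eta}\le4\sqrt\eta$, and so $\|z_t-V_t\cdots V_1z_0\|\le4t\sqrt\eta$. Apply Lemma A.4 to $H_0$ and use $Rz_0=\sigma$. ∎

### A.4 Information Along the Chain

For each $j$, fix an orthogonal projection $\Pi_j$ on the space of $m_j\times m_{j-1}$ matrices. Let $(B_{jl})_l$ be a Frobenius-orthonormal basis of its range, and set $K_j=\sum_lB_{jl}^\top B_{jl}$. Then $\operatorname{tr}K_j=\operatorname{rank}\Pi_j$. Consider the data

$$\mathcal D=(R,\ \Pi_1\Gamma_1,\dots,\Pi_t\Gamma_t,\ b).$$

**Lemma A.6 (Information bound).** *There are numbers $u_1,\dots,u_t\ge0$ such that the mutual information satisfies $I(\sigma;\mathcal D)\le Cu_t$, and*

$$u_1=\frac{2\operatorname{tr}K_1}{m},\qquad u_{j+1}\le\frac{C\|K_{j+1}\|}{m}\,u_j,\qquad u_{j+2}\le\operatorname{tr}K_{j+2}\Big(\frac{Cu_j}{m^2}+8e^{-cm}\Big).\tag{7}$$

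*Proof strategy.* We couple chains started from independent sign vectors and pay in relative entropy only at the last step, in the spirit of Altschuler & Chewi (2023). One step spreads their difference over all directions. The next step then sees only a small part of it.

*Proof.* **Conditional transitions.** Write $Y_j=\Pi_j\Gamma_j$, and let $S_j(z)$ be the matrix with columns $B_{jl}z$. It is linear in $z$, and

$$\|S_j(z)\|\le\|z\|,\qquad\|S_j(z)\|_F^2=z^\top K_jz,\qquad\mathbb E\,Y_jz(Y_jz)^\top=S_j(z)S_j(z)^\top.$$

The first inequality is Bessel's inequality for the matrices $wz^\top$ with $\|w\|=1$.

The matrix $\Gamma_j-Y_j$ is independent of $Y_j$. Thus, given $\sigma,R,Y_1,\dots,Y_t$, the vectors $z_j$ form a Markov chain. From $z_{j-1}=z$, its transition before projection is

$$\hat z_j=\frac{(1-\eta)Y_jz+\Sigma_j(z)^{1/2}\xi_j}{\sqrt{m_j}},\qquad\Sigma_j(z)=(1-\eta)I-(1-\eta)^2S_j(z)S_j(z)^\top,\tag{8}$$

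with $\xi_j$ standard Gaussian. On the unit ball, $\eta(1-\eta)I\preceq\Sigma_j(z)\preceq I$.

For $z,z'$ in that ball and $d=z-z'$,

$$S_j(z)S_j(z)^\top-S_j(z')S_j(z')^\top=S_j(d)S_j(z)^\top+S_j(z')S_j(d)^\top.$$

Consequently, in both the spectral and the Frobenius norm,

$$\|\Sigma_j(z)-\Sigma_j(z')\|\le2\|S_j(d)\|,\qquad\|\Sigma_j(z)^{1/2}-\Sigma_j(z')^{1/2}\|\le C\|S_j(d)\|.\tag{9}$$

The second bound follows from the identity $A^{1/2}-B^{1/2}=\int_0^\infty e^{-hA^{1/2}}(A-B)e^{-hB^{1/2}}dh$ for positive definite $A,B$.

**Coupling.** Let $\sigma'$ be an independent copy of $\sigma$. Run (8) from $R^\top\sigma$ and from $R^\top\sigma'$, using the same $Y_j$ and $\xi_j$. Set $d_j=z_j-z_j'$ and $u_j=\mathbb E\,d_{j-1}^\top K_jd_{j-1}$. Haar invariance gives $\mathbb E\,d_0d_0^\top=2I/m$, which is the formula for $u_1$.

The pair $(Y_j,\xi_j)$ is independent of the two chains up to step $j-1$. Given that history, $\hat z_j-\hat z_j'$ is centered with covariance

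$$m_j^{-1}\Big[(1-\eta)^2S_j(d_{j-1})S_j(d_{j-1})^\top+\big(\Sigma_j(z_{j-1})^{1/2}-\Sigma_j(z'_{j-1})^{1/2}\big)^2\Big].$$

By (9), this matrix has trace at most $Cd_{j-1}^\top K_jd_{j-1}/m$ and norm at most $C\|d_{j-1}\|^2/m$.

Projection onto the ball is 1-Lipschitz. It affects one of the two chains with probability at most $2e^{-cm}$, and $\|d_j\|\le2$ always. Hence

$$\mathbb E\|d_j\|^2\le\frac{Cu_j}{m},\qquad\big\|\mathbb E\,d_jd_j^\top\big\|\le\frac{C\,\mathbb E\|d_{j-1}\|^2}{m}+8e^{-cm}.$$

Combining these with $u_{j+1}\le\|K_{j+1}\|\,\mathbb E\|d_j\|^2$ and $u_{j+2}\le\operatorname{tr}K_{j+2}\,\|\mathbb E\,d_{j+1}d_{j+1}^\top\|$ proves (7).

**The last step.** The vector $\sigma$ is independent of $(R,Y)$, and $b$ is a function of $\hat z_t$. By convexity of relative entropy,

$$I(\sigma;\mathcal D)\le\mathbb E\,\mathrm{KL}\big(P_{\hat z_t\mid\sigma,R,Y}\,\big\|\,P_{\hat z_t\mid\sigma',R,Y}\big).$$

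By joint convexity under our coupling, this is at most the expected divergence between the Gaussian laws (8) started at $z_{t-1}$ and $z'_{t-1}$. The matrices $\Sigma_t$ have eigenvalues in $[\eta(1-\eta),1]$. The Gaussian divergence formula therefore bounds that divergence by

$$C\big(\|Y_td_{t-1}\|^2+\|\Sigma_t(z_{t-1})-\Sigma_t(z'_{t-1})\|_F^2\big).$$

Its expectation is at most $Cu_t$, by (9) and the independence of $Y_t$ and $d_{t-1}$. ∎

### A.5 Lower Bounds in Theorems 5.1 and 5.2

*Proof strategy.* An accurate algorithm must learn a constant fraction of the signs in $\sigma$. We show that its transcript is determined by data of the form $\mathcal D$, and apply Lemma A.6.

At least one query is needed whenever $\epsilon<\kappa^2$, because the targets $\pm\kappa e_1$ both occur. So for $t\ge1$ we may assume that $q$ is large. Algorithms are stopped at their budget even on inadmissible instances.

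**Accuracy requires information.** Suppose an algorithm has accuracy $\epsilon<E_{t-1}^2$. Let $\hat\sigma$ be the projection onto the unit ball of the first $p_0$ coordinates of $\hat c/\tau$. Lemma A.5 gives

$$\big(\mathbb E\|\hat\sigma-\sigma\|^2\big)^{1/2}\le\frac{\sqrt\epsilon+4\kappa^2\eta+4\kappa t\sqrt\eta}{E_{t-1}}+Ce^{-cm}.$$

Fix $\eta$ small and then take $q$ large, so that the right side is at most a constant below one. Fix also a random seed for which this bound holds.

Let $h_l$ be the posterior mean of $\sqrt{p_0}\,\sigma_l$ given the transcript. Every estimator has risk at least $1-p_0^{-1}\sum_l\mathbb Eh_l^2$. Pinsker's inequality and independence of the signs give $\sum_l\mathbb Eh_l^2\le2I(\sigma;\text{transcript})$. Therefore

$$I(\sigma;\text{transcript})\ge cp_0.\tag{10}$$

**Oblivious algorithms.** Use the construction with chain length $2s-1\le t$. This is permitted because $\epsilon<E_{t-1}^2\le E_{2s-2}^2$.

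Suppose the algorithm makes $N\le m^2$ queries. Its lower-level query points are fixed. Write their $y$-parts in blocks as $(y^0,\dots,y^{2s-1})$, and let $\Pi_j$ project onto the span of the matrices $y^j(y^{j-1})^\top$. Then $\mathcal D$ determines every response, and $\operatorname{tr}K_j\le N$. The first and third parts of (7), together with (10), give

$$cp_0\le\frac{CN^s}{m^{2s-1}}+Cm^2e^{-cm}.$$

Thus $N\ge cp^{1/s}q^{2-1/s}$. If $N>m^2$, the same conclusion is immediate.

**Adaptive algorithms.** Suppose the algorithm makes $N\le m$ queries. We remove adaptivity by a rotation argument of the kind used for matrix–vector lower bounds (Simchowitz et al., 2018).

Write $\Omega=(R,\Gamma_1,\dots,\Gamma_t,z_t)$. Orthogonal matrices $O=(O_0,\dots,O_t)$ act by

$$O\cdot\Omega=\big(RO_0,\ (O_j^\top\Gamma_jO_{j-1})_j,\ O_t^\top z_t\big).$$

By (6), this action preserves the law of $\Omega$ given $\sigma$. Define the *$l$-corner* to consist of the first $l$ columns of $R$, the leading $l\times l$ block of each $\Gamma_j$, and the first $l$ entries of $z_t$.

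We claim that after $l$ queries there is a random $O$ with two properties:

1. Given $\sigma$, the instance $O\cdot\Omega$ has the same law as $\Omega$.
2. Both $O$ and the transcript are functions of the $l$-corner of $O\cdot\Omega$.

For $l=0$, take the identity. Given the claim for $l$, the next query is a function of the corner. In each block, choose a further rotation that fixes the first $l$ coordinate vectors and puts the rotated query in the span of the first $l+1$.

Rotations fixing the first $l$ coordinate vectors leave the corner unchanged. They therefore preserve the conditional law given the corner and $\sigma$. So choosing one as a function of the corner preserves property 1. By (5), the new response is determined by the $(l+1)$-corner, which gives property 2.

It follows that $I(\sigma;\text{transcript})\le I(\sigma;\mathcal D)$, where $\Pi_j$ extracts the leading $N\times N$ block. Here $\operatorname{tr}K_j=N^2$ and $\|K_j\|=N$. The first two parts of (7), together with (10), give

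$$cp_0\le\frac{CN^2}{m}\Big(\frac Nm\Big)^{t-1}=\frac{CN^{t+1}}{m^t}.$$

Thus $N\ge cp^{1/(t+1)}q^{t/(t+1)}$. If $N>m$, the same conclusion is immediate.

**The case $t=0$.** Take $H=I/\kappa$, $b=e_1$, and $J=\sigma e_1^\top$, now with $\sigma$ uniform on the unit sphere of $\mathbb R^p$. The target is $\kappa\sigma$, and each evaluation reveals at most one linear functional of $\sigma$. By the same rotation induction, $N<p$ evaluations reveal at most $N$ coordinates of a uniform unit vector. The remaining coordinates have conditional mean zero, so the risk is at least $\kappa^2(1-N/p)$. Hence $N\ge(1-\epsilon/\kappa^2)p$.

Taking instead $J=0$ and $b$ uniform on the unit sphere of $\mathbb R^q$ proves the bound for estimating $H^{-1}b$ stated after Theorem 5.1. ∎

### A.6 Proof of Corollary 5.3

*Proof strategy.* The hypergradient of a linear–quadratic problem can be estimated without training. Conversely, a stationary point of (5) reveals $c^*$.

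**Upper bound.** We have $\nabla\Phi(x)=n^{-1}\sum_i\nabla a_i(x)-J(x)H^{-1}b$. Run Algorithm 1 at $(x,0)$, and estimate the first term with $k$ two-point stencils in $x$. The proof of Lemma A.1 bounds the mean-square error of the latter by $7M^2p/k$.

By (4), a batch size $k=O(p^{1/(t+1)}q^{t/(t+1)})$ gives an estimate $h(x)$ with

$$\mathbb E\|h(x)-\nabla\Phi(x)\|^2\le(\epsilon+E_t^2)/2.$$

Set $x_0=0$ and $x_{l+1}=x_l-h(x_l)/L$. Smoothness gives

$$\Phi(x_{l+1})\le\Phi(x_l)+\frac{\|h(x_l)-\nabla\Phi(x_l)\|^2-\|\nabla\Phi(x_l)\|^2}{2L}.$$

After $\lceil4L\Delta/(\epsilon-E_t^2)\rceil$ steps, a uniformly chosen iterate has expected squared gradient norm at most $\epsilon$. The number of steps does not depend on $p$, $q$, or $n$, and each step takes $O(D)$ rounds.

**Lower bound.** The instances (5) belong to the class. If $\|x\|<1$, then $\nabla\Phi(x)=\nabla a(x)-c^*$. If $\|x\|\ge1$, then

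$$\|\nabla\Phi(x)\|\ge3\kappa/\sqrt2-\kappa\ge\|c^*\|.$$

So $\hat c=\nabla a(\hat x)\mathbf 1\{\|\hat x\|<1\}$ satisfies $\|\hat c-c^*\|\le\|\nabla\Phi(\hat x)\|$. The adaptive lower bound applies to this estimator. ∎

## B LIMITATIONS AND FUTURE WORK

**Accuracy.** The theorems are tight in the dimensions at fixed accuracy. Their constants deteriorate as $\epsilon$ decreases or approaches a threshold. They do not determine the joint dependence on $\epsilon$ and $q$. At $\epsilon=E_t^2$, they only place the complexity between the two adjacent orders.

**Training.** Theorems 5.1 and 5.2 allow nonquadratic losses but take the query states as given. For such losses, reaching a state near $y^*(x)$ is an additional cost. Corollary 5.3 avoids that cost only for linear–quadratic problems.

**Oracle and network.** The upper bounds use sample reuse, small radii in exact arithmetic, and exact sums along a spanning tree. The lower bounds need none of these. The complexity with a bounded number of adaptive batches, between the two extremes settled here, is left open.
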